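\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hF}{\widehat F}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}

\title{\large\bf A SHORT PROOF OF THE UNIFORM CONVERGENCE RATE OF THE
MAXIMUM LIKELIHOOD ESTIMATOR FOR CURRENT STATUS DATA WITH COMPETING RISKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For current status data with competing risks, Malov (2019) gave the uniform
rate $O_P(n^{-1/3}\log^{1/3}n)$ on an interval $[0,\gamma]$ for the
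nonparametric maximum likelihood estimator (MLE) of the sub-distribution
functions. We derive this rate from one deterministic inequality for the
Lagrange multipliers of the likelihood problem. The only probabilistic
estimates used are the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities.
The rate holds almost surely, and the densities need not be continuous or
bounded away from zero. We also show that the derivative bound in the original
theorem must hold from the right at $\gamma$, as it does in the original proof:
with no condition to the right of $\gamma$, the rate can fail at that point.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a system that fails at a time $X>0$ from a cause
$Y\in\{1,\ldots,K\}$ and is inspected once, at a time $T>0$ independent of
$(X,Y)$. The inspection reveals whether the system has failed and, if so, why.
Thus one records $(T,\Delta)$, with $\Delta^k=\ind\{X\le T,\,Y=k\}$ for
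$k\le K$ and $\Delta^{K+1}=\ind\{X>T\}$. The sub-distribution functions
$F_{0k}(t)=\Pr(X\le t,\,Y=k)$ are to be estimated from $n$ independent records.

When $K=1$, the nonparametric maximum likelihood estimator (MLE) is an isotonic
regression and has an explicit max--min formula \cite{ayer}. A uniform rate for
it appears in Groeneboom and Wellner \cite[Lemma 5.9]{GW}. Such rates now have
very short proofs, which bound the noise over all windows of consecutive
observations and then argue deterministically; see Yang and Barber \cite{YB},
M\"osching and D\"umbgen \cite{MD}, and the related argument in \cite{CGS}.

When $K\ge2$, the components of the MLE are coupled and no such formula is
available. The estimator was studied by Hudgens, Satten and Longini \cite{HSL}
and by Jewell, van der Laan and Henneman \cite{JLH}. Groeneboom, Maathuis and
Wellner found its global and pointwise rates \cite{GMWa} and its limit
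distribution \cite{GMWb}. The uniform rate $n^{-1/3}\log^{1/3}n$ is due to
Malov \cite{Mal}, whose proof, the only one we know, adapts that of
\cite[Theorem 4.10]{GMWa}. It linearizes the optimality conditions and controls
the remainders by the Hellinger rate, local consistency and an entropy bound.
It then treats the sum of the components by martingale inequalities and a case
analysis of the order of their jump points, and finally returns to the
individual components. The origin requires a further argument.

Here we show that the short window argument works for every $K$, and none of
those steps is needed. The optimality conditions, kept in exact form, couple
the components through a single nonnegative sequence $R$. The new ingredient is
Lemma~\ref{lem:key}, which bounds the increments of $R$ by those of the noise.
Its starting point comes from \cite[Proposition 2.5 and Corollary 2.6]{GMWb},
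where the conditions for the limiting Brownian problem are summed over the
causes to obtain a nonnegative process, and hence a comparison with the
uncoupled problem. We make a comparison of this kind in finite samples, on an
excursion of $R$ above an arbitrary level.

Section~\ref{sec:mle} derives the optimality conditions,
Section~\ref{sec:rate} states the results, and Section~\ref{sec:proofs} proves
them. The Appendix contains an example about the right endpoint, which the
proof of the rate does not use.

\section{The maximum likelihood estimate}
\label{sec:mle}

Throughout, the distribution function $G$ of $T$ is continuous. Almost surely,
therefore, the ordered inspection times satisfy $0<T_{(1)}<\cdots<T_{(n)}$. Let
$\delta_k(i)$ be the value of $\Delta^k$ recorded at $T_{(i)}$. Write $\Fb$ for
the set of $K$-tuples $F$ of sub-distribution functions on $(0,\infty)$ with
$F_+=\sum_{k\le K}F_k\le1$, and put $F_{K+1}=1-F_+$. An MLE $\hF_n$ is any
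maximizer over $\Fb$ of
\[
\ell_n(F)=\sum_{i=1}^n\sum_{k=1}^{K+1}\delta_k(i)\log F_k(T_{(i)}),
\]
where terms with $\delta_k(i)=0$ are omitted. In \cite{Mal}, $F_k$ may jump
only at inspection times with $\Delta^k=1$. That estimator is also a maximizer
over $\Fb$: moving the mass of $F_k$ forward to the next such time, and
discarding it if there is none, cannot decrease $\ell_n$.

For $1\le i\le n$ and $k\le K+1$, set
\[
p_k(i)=F_{0k}(T_{(i)}),\qquad \hp_k(i)=\hF_{nk}(T_{(i)}),\qquad
q=p_{K+1},\qquad \hq=\hp_{K+1}.
\]
The sequences $p_k,\hp_k$ with $k\le K$ are nondecreasing, and $q,\hq$ are
nonincreasing. We abbreviate $\sum_{i=u+1}^v f(i)$ to $\sum_{(u,v]}f$. A
\emph{block} of $\hp_k$ is a maximal interval of indices $(u,v]$ on which
$\hp_k$ is constant. Its \emph{ends} are $u$ and $v$.

The next lemma rearranges the necessary conditions of
\cite[Corollary 2.10]{GMWa}. As in \cite[(4.2)]{Mal}, we multiply them by
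$\hp_k$. We also absorb the multiplier of the constraint $F_+\le1$ into the
last weight, which removes the boundary term.

\begin{lemma}
\label{lem:kkt}
There are weights $w(1),\ldots,w(n)\ge0$ with $w\,\hq=\delta_{K+1}$ such that,
for every $k\le K$, the sequence
\[
D_k(j)=\sum_{(0,j]}(\delta_k-w\,\hp_k),\qquad 0\le j\le n,
\]
is nonnegative and vanishes at both ends of every block of $\hp_k$.
\end{lemma}

\begin{proof}
Put $\hp_k(0)=0$ for $k\le K$. The array $(\hp_k(i))_{k\le K,\,1\le i\le n}$
maximizes $\ell_n$ subject to $\hp_k(i+1)-\hp_k(i)\ge0$ for $0\le i<n$ and
$\hq(n)\ge0$. The maximum is finite, so $\ell_n$ is smooth near this array.
Since the constraints are affine, the Karush--Kuhn--Tucker theorem provides
respective multipliers $\lambda_k(i)\ge0$ and $\mu\ge0$, which vanish on
inactive constraints. With $\lambda_k(n)=0$ and $0/0=0$, stationarity reads
\[
\frac{\delta_k(i)}{\hp_k(i)}-w(i)=\lambda_k(i)-\lambda_k(i-1),
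\qquad\text{where}\quad
w(i)=\frac{\delta_{K+1}(i)}{\hq(i)}+\mu\ind\{i=n\}.
\]
From $\mu\,\hq(n)=0$ we get $w\,\hq=\delta_{K+1}$. Multiply the stationarity
equation by $\hp_k(i)$ and use
$\lambda_k(i-1)\hp_k(i)=\lambda_k(i-1)\hp_k(i-1)$. The sum over $i\le j$
telescopes to $D_k(j)=\lambda_k(j)\hp_k(j)$. This is nonnegative, and it is
zero if $j=0$, $j=n$ or $\hp_k(j)<\hp_k(j+1)$.
\end{proof}

Define $R=D_1+\cdots+D_K$. Its increments are
$(1-\delta_{K+1})-w(1-\hq)=1-w$. Hence
\begin{equation}
\label{eq:R}
R\ge0,\qquad R(0)=R(n)=0,\qquad \sum_{(u,v]}w=v-u+R(u)-R(v).
\end{equation}
So $R$ measures how far the weights are from the unit weights of ordinary
isotonic regression.

\section{The uniform convergence rate}
\label{sec:rate}

Let $a_n=n^{-1/3}\log^{1/3}n$ and $\|f\|_A=\sup_A|f|$. The error
$\hF_{nk}-F_{0k}$ is $O_P(n^{-1/3})$ in $L_2(G)$ and at a fixed regular point
\cite[Corollary 4.2 and Theorem 4.17]{GMWa}. The bound $O_P(a_n)$ for its
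supremum over $[0,\gamma]$ is stated in \cite[Theorem 3.1]{Mal} for derivatives
$dF_{0k}/dG$ bounded above and away from zero on $(0,\gamma]$. We need only the
upper bound, in the integrated form
\begin{equation}
\label{eq:lip}
F_{0k}(t)-F_{0k}(s)\le L\,\{G(t)-G(s)\},\qquad k=1,\ldots,K.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $G$ be continuous and $\theta=1-F_{0+}(\gamma)>0$. Suppose that
\begin{itemize}
\item[\rm(A)] \eqref{eq:lip} holds for $0\le s\le t\le\gamma$;
\item[\rm(B)] \eqref{eq:lip} holds for $s=\gamma\le t\le\gamma'$, for some
$\gamma'$ with $G(\gamma')>G(\gamma)$.
\end{itemize}
Put $C=L+40K/\theta$. Then almost surely, for all large $n$ and all $k\le K$,
\begin{equation}
\label{eq:main}
\|\hF_{nk}-F_{0k}\|_{[0,\gamma]}\le Ca_n .
\end{equation}
Under {\rm(A)} alone, almost surely for all large $n$ and all $k\le K$,
\begin{align}
|\hF_{nk}(x)-F_{0k}(x)|&\le Ca_n
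\quad\text{whenever } G(x)\le G(\gamma)-a_n, \label{eq:inner}\\
\|\hF_{nk}-F_{0k}\|_{[0,\gamma]}
&\le Ca_n+\max\{\hF_{nk}(\gamma)-F_{0k}(\gamma),\,0\}. \label{eq:end}
\end{align}
\end{theorem}

Malov's theorem is a special case. Write $G^-(y)=\inf\{t\ge0:G(t)\ge y\}$.

\begin{corollary}[{\cite[Theorem 3.1]{Mal}}]
\label{cor:malov}
Suppose that $F_{0+}(\gamma)<F_{0+}(\infty)$, that $G$ is absolutely
continuous, and that for some $\varepsilon\in(0,1)$ and all $k\le K$ we have
$F_{0k}\ll G$ and $\varepsilon\le dF_{0k}/dG\le1/\varepsilon$ on $(0,\gamma]$.
At the point $\gamma$, $dF_{0k}/dG$ means the ordinary derivative of
$F_{0k}\circ G^-$ at $G(\gamma)$. Then
\[
\|\hF_{nk}-F_{0k}\|_{[0,\gamma]}=O_P(n^{-1/3}\log^{1/3}n),
\qquad k=1,\ldots,K.
\]
\end{corollary}

\begin{remark}
\label{rem:end}
The statement in \cite{Mal} does not specify the meaning of the derivative at
$\gamma$. The proof there applies a local lemma that assumes differentiability
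on a two-sided neighborhood of $G(\gamma)$, which is more than
Corollary~\ref{cor:malov} asks. Some condition to the right of $\gamma$ is
necessary. If the hypothesis is read only as an almost everywhere bound on
$(0,\gamma]$, the conclusion is false even for $K=1$ (Lemma~\ref{lem:example}).
Under that reading (A) still holds. Then \eqref{eq:inner} gives the rate
outside a strip of $G$-measure $a_n$, and \eqref{eq:end} shows that the rate
holds on all of $[0,\gamma]$ if and only if it holds at the single point
$\gamma$.
\end{remark}

\section{Proofs}
\label{sec:proofs}

Theorem~\ref{thm:main} will follow from a bound that requires no regularity of
$F_0$.

\begin{lemma}
\label{lem:bracket}
Almost surely, for all large $n$, all $k\le K$ and all $0\le s<t$ with
$G(t)-G(s)\ge a_n$,
\[
F_{0,K+1}(t)\,
\max\bigl\{\hF_{nk}(s)-F_{0k}(t),\;F_{0k}(s)-\hF_{nk}(t)\bigr\}\le20Ka_n .
\]
\end{lemma}

We prepare its proof with two deterministic lemmas. Let
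$N_k(j)=\sum_{(0,j]}(\delta_k-p_k)$ be the accumulated noise, and let $\kappa$
be any number such that
\begin{equation}
\label{eq:noise}
|N_k(v)-N_k(u)|\le\kappa\sqrt{v-u},\qquad 0\le u<v\le n,\quad k\le K+1 .
\end{equation}

\begin{lemma}
\label{lem:key}
For $1\le m\le n$ and $0\le j\le n$,
\[
\hq(m)\,\{R(m)-R(j)\}\le2K\kappa\sqrt{|m-j|}.
\]
\end{lemma}

\begin{proof}
We may assume $R(m)>R(j)$. Since $R(0)=R(n)=0\le R(j)$, there are a last index
$l<m$ and a first index $r>m$ at which $R\le R(j)$. The index $j$ is not
strictly between them, so $\min(m-l,r-m)\le|m-j|$. For a sequence $f$, let
$\overline f$ be the affine function that agrees with $f$ at $l$ and $r$. On
$[l,r]$ we have
\[
\overline D_k\ge0,\qquad \overline R\le R(j),\qquad \overline R\le R,
\]
the last because $R>R(j)$ strictly between $l$ and $r$.

Fix $k\le K$, put $c=\hp_k(m)$, and define
\[
\varphi_k=(D_k-\overline D_k)-c\,(R-\overline R).
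\]
Let $(u,v]$ be the intersection of $(l,r]$ with the block of $\hp_k$ containing
$m$. Each of $u,v$ is either one of $l,r$, where $\varphi_k=0$, or an end of
the block, where $D_k=0$. Therefore $\varphi_k(u)\le0$ and $\varphi_k(v)\le0$.

For $i\in(u,v]$, the increment of $D_k-cR-N_k$ from $i-1$ to $i$ is
\[
\{\delta_k(i)-cw(i)\}-c\{1-w(i)\}-\{\delta_k(i)-p_k(i)\}=p_k(i)-c .
\]
The weights have cancelled, and what remains is nondecreasing in $i$. So
$\varphi_k-N_k$ is a convex sequence on $[u,v]$ and lies below its chord. With
$\alpha=m-u>0$ and $\beta=v-m\ge0$, this and \eqref{eq:noise} give
\begin{align*}
\varphi_k(m)
&\le\frac{\beta\{N_k(m)-N_k(u)\}+\alpha\{N_k(m)-N_k(v)\}}{\alpha+\beta}
\le\kappa\,\frac{\beta\sqrt\alpha+\alpha\sqrt\beta}{\alpha+\beta}\\
&\le2\kappa\sqrt{\min(\alpha,\beta)}\le2\kappa\sqrt{|m-j|}.
\end{align*}
It remains to sum over $k$. Since $\sum_{k\le K}D_k=R$ and
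$\sum_{k\le K}\hp_k(m)=1-\hq(m)$,
\[
\sum_{k\le K}\varphi_k(m)=\hq(m)\{R(m)-\overline R(m)\}
\ge\hq(m)\{R(m)-R(j)\}.\qedhere
\]
\end{proof}

With $R$ under control, we can use the window argument of isotonic regression.

\begin{lemma}
\label{lem:window}
Let $h,m$ be integers with $1\le h<m\le n-h$, and put
$\eta=(2K+1)\kappa/\sqrt h$. For every $k\le K$,
\[
q(m+h)\,\max\bigl\{\hp_k(m-h)-p_k(m),\;p_k(m)-\hp_k(m+h)\bigr\}\le2\eta .
\]
\end{lemma}

\begin{proof}
Denote the maximum by $d$. We may assume $0<d\le1$. Let $c=\hp_k(m-h)$, and let
$u$ be the left end of the block of $\hp_k$ containing $m-h$. Then $D_k(u)=0$
and $\hp_k\ge c$ on $(u,m]$. By \eqref{eq:R} and \eqref{eq:noise},
\[
0\le D_k(m)\le\sum_{(u,m]}(\delta_k-cw)
\le(m-u)\{p_k(m)-c\}+\kappa\sqrt{m-u}+c\{R(m)-R(u)\}.
\]
Let $c'=\hp_k(m+h)$, and let $v$ be the right end of the block containing
$m+h$. Then $D_k(v)=0$ and $\hp_k\le c'$ on $(m,v]$, so
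\[
0\le D_k(m)\le\sum_{(m,v]}(c'w-\delta_k)
\le(v-m)\{c'-p_k(m)\}+\kappa\sqrt{v-m}+c'\{R(m)-R(v)\}.
\]
Multiply these inequalities by $\hq(m)/(m-u)$ and $\hq(m)/(v-m)$ respectively,
and apply Lemma~\ref{lem:key}. As $c,c',\hq(m)\in[0,1]$ and both $m-u$ and
$v-m$ are at least $h$, we obtain $\hq(m)\,d\le\eta$.

To replace $\hq$ by $q$, use $\delta_{K+1}=w\,\hq$ and Lemma~\ref{lem:key}
once more:
\[
h\,q(m+h)-\kappa\sqrt h\le\sum_{(m,m+h]}w\,\hq
\le\hq(m)\{h+R(m)-R(m+h)\}\le h\,\hq(m)+2K\kappa\sqrt h .
\]
Thus $q(m+h)\le\hq(m)+\eta$, and
$q(m+h)\,d\le\hq(m)\,d+\eta\le2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
Hoeffding's inequality \cite{Hoe} states that
$\Pr(|S-\E S|>x)\le2e^{-2x^2/j}$ for a sum $S$ of $j$ independent variables
with values in $[0,1]$. Given the inspection times,
$\delta_k(1),\ldots,\delta_k(n)$ are independent Bernoulli variables with means
$p_k(i)$. By a union bound, \eqref{eq:noise} with $\kappa=\sqrt{2\log n}$ fails
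with probability at most $(K+1)n(n+1)n^{-4}$. By the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical distribution
function $G_n$ of the inspection times satisfies
$\Pr(\sup|G_n-G|>x)\le2e^{-2nx^2}$; we take $x=a_n/4$. Both failure
probabilities are summable in $n$. Almost surely, then, \eqref{eq:noise} and
$\sup|G_n-G|\le a_n/4$ hold for all large $n$.

Take such an $n$ with $na_n\ge30$, and let $h=\lceil na_n/5\rceil$. If
$G(t)-G(s)\ge a_n$, then $(s,t]$ contains at least $na_n/2\ge2h+1$ inspection
times. Hence $s<T_{(m-h)}<T_{(m+h)}\le t$ for some $m$. By monotonicity and
Lemma~\ref{lem:window}, the quantity to be bounded is at most
\[
2\eta\le2(2K+1)\sqrt{\frac{10\log n}{na_n}}=2\sqrt{10}\,(2K+1)\,a_n
\le20Ka_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (A). Let $n$ be so large that the bound of Lemma~\ref{lem:bracket} holds
and $KLa_n\le\theta/2$. Under (B), require also $a_n\le G(\gamma')-G(\gamma)$.
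Let $x\in[0,\gamma]$.

If $G(x)\le a_n$, then $F_{0k}(x)\le La_n$. Otherwise choose $s<x$ with
$G(s)=G(x)-a_n$, and apply Lemma~\ref{lem:bracket} and (A) to the pair $s,x$.
In both cases
\begin{equation}
\label{eq:lower}
F_{0k}(x)-\hF_{nk}(x)\le La_n+20Ka_n/\theta\le Ca_n .
\end{equation}

For the opposite bound, choose $t>x$ with $G(t)=G(x)+a_n$. If
$G(x)\le G(\gamma)-a_n$, this can be done with $t\le\gamma$. Under (B), it can
be done for every $x$ with $t\le\gamma'$. In either case \eqref{eq:lip} holds
for the pair $x,t$, by splitting at $\gamma$ if $t>\gamma$. In particular
$F_{0,K+1}(t)\ge\theta-KLa_n\ge\theta/2$, and Lemma~\ref{lem:bracket} gives
\[
\hF_{nk}(x)-F_{0k}(x)\le La_n+40Ka_n/\theta=Ca_n .
\]
This proves \eqref{eq:main} and \eqref{eq:inner}. Finally, if
$G(x)>G(\gamma)-a_n$, monotonicity and (A) give
$\hF_{nk}(x)-F_{0k}(x)\le\hF_{nk}(\gamma)-F_{0k}(\gamma)+La_n$. Together with
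\eqref{eq:inner} and \eqref{eq:lower}, this yields \eqref{eq:end}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:malov}]
Take $L=2/\varepsilon$. Integrating the density bound gives (A). Since
$F_{0+}(\gamma)<F_{0+}(\infty)$ and $F_{0k}\ll G$, we have $\theta>0$,
$G(\gamma)<1$ and $F_{0k}=(F_{0k}\circ G^-)\circ G$. The derivative of
$F_{0k}\circ G^-$ at $G(\gamma)$ is less than $L$, so its difference quotients
from that point are at most $L$ on a right neighborhood. This is (B), and
\eqref{eq:main} applies.
\end{proof}

\appendix
\section{An example at the right endpoint}

The following lemma supports Remark~\ref{rem:end}. In it $F_{01}\ll G$, the
density equals $1$ almost everywhere on $(0,\gamma]$, and $F_{01}(\gamma)<1$.
Nevertheless the error at $\gamma$ is not $O_P(a_n)$, because
$n^{-1/4}/a_n\to\infty$.

\begin{lemma}
\label{lem:example}
Let $K=1$, $\gamma=1/2$, and let $T$ be uniform on $(0,1)$. Let $F_{01}(t)=t$
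on $[0,\gamma]$ and $F_{01}(t)=\min\{1,\,1/2+\sqrt{t-\gamma}\}$ for
$t>\gamma$. Then
\[
\liminf_{n\to\infty}
\Pr\bigl(\hF_{n1}(\gamma)-F_{01}(\gamma)\ge n^{-1/4}\bigr)>0 .
\]
\end{lemma}

\begin{proof}
Let $(T_i,\Delta_i)$ be the unordered records. Put $b=n^{-1/4}$,
$Z_i=\Delta_i^1-1/2-b$, and
\[
U=\sum_iZ_i\ind\{\gamma-b^2<T_i\le\gamma\},\qquad
V(t)=\sum_iZ_i\ind\{\gamma<T_i\le t\},\quad t\ge\gamma .
\]
For $K=1$ the MLE is given by
$\hp_1(m)=\max_{u<m}\min_{v\ge m}(v-u)^{-1}\sum_{(u,v]}\delta_1$; see
\cite{ayer}. Suppose that $U\ge11/b$ and $\inf_tV(t)\ge-11/b$. Taking $(u,m]$
to be the ranks of the inspection times in $(\gamma-b^2,\gamma]$, we get
$\hF_{n1}(\gamma)\ge\hp_1(m)\ge1/2+b$. It suffices to bound the probability of
this event from below.

The variable $bU$ is a sum of $n$ independent terms bounded by $2b$. Its mean
is $-1-b/2$ for large $n$, and its variance tends to $1/4$. By the Lindeberg
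central limit theorem, $\Pr(U\ge11/b)$ has a limit $\rho>0$.

Let $\mathcal T=(T_1,\ldots,T_n)$. Hoeffding's bound
$\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/8}$ for $\xi\in[0,1]$ \cite{Hoe}
gives
\[
\E(e^{-8bZ_i}\mid\mathcal T)\le\exp\{16b^2-8b(F_{01}(T_i)-1/2)\}.
\]
For large $n$ this is at most $e^{16b^2}$ when $T_i>\gamma$, and at most $1$
when $T_i\ge\gamma+4b^2$. The number of inspection times in
$(\gamma,\gamma+4b^2)$ is binomial with mean $4/b^2$, so it is at most $5/b^2$
with probability tending to one. On that event,
$\E(e^{-8bV(t)}\mid\mathcal T)\le e^{80}$ for all $t$. Given $\mathcal T$, the
process $e^{-8bV(t)}/\E(e^{-8bV(t)}\mid\mathcal T)$ is a positive martingale
with mean one. On the same event, Doob's maximal inequality therefore yields
\[
\Pr\bigl(\inf\nolimits_tV(t)<-11/b\bigm|\mathcal T\bigr)\le e^{80-88}=e^{-8}.
\]
Since $U$ and $V$ are independent given $\mathcal T$, the lower limit in the
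statement is at least $(1-e^{-8})\rho$.
\end{proof}

\end{document}
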